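# Multi-Access Coded Caching with Demand Privacy: The Optimal Rate Within a Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-access network with $N$ files, $K$ users and $K$ caches of size $M$ is considered, in which every user reads $L<K$ cyclically consecutive caches. No single user may learn anything about the other demands, even if it knows the whole library. For long files and unrestricted placement, the optimal rate is determined within a factor of 3 for all $K,L,N$ and $M$. Above an explicit memory threshold $M_{\rm th}<\frac{K-1}{K-L}$, privacy needs no additional memory and at most triples the optimal non-private rate. Below the threshold, the optimal rate is $N(1-M/M_{\rm th})$ up to an additive $K$. For $2\le N\le L$ and $M\le N/K$, the factor improves to $1+\frac{K-L}{K}$.

**Index Terms.** Coded caching, multi-access network, demand privacy, order optimality, private information retrieval.

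## I. Introduction

Coded caching [1] uses storage close to the users to make one broadcast serve many different requests. In the multi-access model of Hachem, Karamchandani and Diggavi [2], each user reads $L$ consecutive caches on a cycle. The scheme of [2] is optimal within a factor proportional to $L$. Wan, Wei, Cheng and Caire [3] recently obtained a factor of 2 under uncoded placement, for $N\ge K$.

These schemes disclose the demands. For dedicated caches ($L=1$), demand-private schemes that are optimal within a constant factor are known [4]–[6]. They rely on each cache being hidden from the other users, which is no longer the case when $L>1$.

Liang, Wan, Cheng and Caire [7] and Namboodiri and Rajan [8] therefore spread each user's keys over a set of caches that no other user reads in full. In [8] this is called a *private set*, and one of size $t=\lceil\frac{K-1}{K-L}\rceil$ is constructed. A suitable non-private scheme with memory $M$ then becomes private with memory $\tilde M=M+t(1-LM/N)$. However,
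$$N-L\tilde M=(N-Lt)(1-LM/N).$$
So for $N\le Lt$ the lifted scheme uses memory at least $N/L$, which already suffices for rate zero. Neither paper gives a lower bound. This leaves open whether the keys are necessary, and what privacy really costs in this network.

We answer these questions up to a constant factor in the model of [8]. Our contributions are the following.

- Two demand-private schemes with coded placement are constructed. Neither reserves memory for keys (Section III, Theorems 1 and 2).
- Every demand-private scheme is shown to satisfy $R\ge N(1-M/M_{\rm th})$ (Section III, Theorem 3). For fixed $K,L,M$, the optimal rate stays bounded as $N\to\infty$ exactly when $M\ge\frac{K-1}{K-L}$ (Corollary 1).
- The optimal private rate is determined within a factor of 3 for all parameters. It is at most three times the optimal non-private rate if $M\ge M_{\rm th}$ or $N\le3K$ (Section III, Theorem 4).
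- For $2\le N\le L$ and $M\le N/K$, our rate is asymptotically optimal as $L/K\to1$. Consequently the comparison with the non-private rate fails for every constant below 2 (Section III, Theorem 5).

Several tools come from private information retrieval (PIR). Secret invertible precoding, sums over subsets of files and the recursive form of our private converses originate with Sun and Jafar [10], [11]. The second scheme treats the caches and the broadcast as colluding servers, in the spirit of [12], [13]. The first scheme decodes along the lines of a grid, like the repair scheme of Ye and Barg [14], and its transmitted sums resemble those of [15].

Fang, Lu, Liu and Kang [9] also emulate dedicated caches by cache windows, for file secrecy with public demands. The ratio $\frac{K-1}{K-L}$ occurs there as a storage cost.

### A. Notations

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $W_{\mathcal P}=(W_n)_{n\in\mathcal P}$. The $i$-th unit vector is $e_i$. User and cache indices are reduced modulo $K$ into $[K]$.

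The field $\mathbb F$ has characteristic two, and its size is sufficiently large in terms of $K,L,N$. By a *generic choice* we mean a common non-root of finitely many nonzero polynomials. One exists whenever $|\mathbb F|$ exceeds the sum of their degrees.

## II. System Model

Let $1\le L<K$ and $0\le M\le N/L$. A server holds independent uniform files $\mathbf W=(W_1,\dots,W_N)$ of $F$ bits each, and has private randomness. User $U_k$ reads the caches indexed by $\mathcal L_k=\{k,\dots,k+L-1\}$.

In the *placement phase*, cache $j$ receives content $Z_j$ of at most $MF$ bits. In the *delivery phase*, the server learns the demand vector $\mathcal D$, which is uniform on $[N]^K$ and independent of the files and the randomness. It then broadcasts $X$. For every $k$ we require
$$H(W_{\mathcal D_k}\mid Z_{\mathcal L_k},\mathcal D_k,X)=0,\tag{1}$$
$$I\big((\mathcal D_j)_{j\ne k};Z_{\mathcal L_k},\mathcal D_k,X\mid\mathbf W\big)=0.\tag{2}$$
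Condition (2) says that the law of $(Z_{\mathcal L_k},X,\mathbf W)$ given $\mathcal D=d$ depends on $d$ only through $d_k$.

**Definition 1.** A pair $(M,R)$ is *achievable with demand privacy* if, for every $\varepsilon>0$, some scheme satisfies (1) and (2) and always transmits at most $(R+\varepsilon)F$ bits. The least such $R$ is $R^*_{\rm dp}(M)$. The least such $R$ when (2) is dropped is $R^*(M)$.

Sending the library achieves $(0,N)$. Memory sharing with independent randomness preserves (2). In particular, when $M>0$, sharing with $(0,N)$ removes an excess of $o(F)$ cached bits at a vanishing cost in rate.

## III. Main Results

Put
$$\Delta=K-L,\qquad \tau=\frac{K-1}{\Delta},\qquad \rho=\frac{\Delta}{K^2-L},\qquad\text{so that}\quad K\tau\rho=1-\rho.\tag{3}$$
The *threshold point* is
$$M_{\rm th}=\tau\big(1-(1-\rho)^N\big),\qquad R_{\rm th}=K\big(1-(1-\rho)^N\big).$$
For $g\in\{0,\dots,\Delta\}$, let
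$$M_g=\frac N{L+g},\qquad R_g=\frac{g(g+1)}{L+g}\left(1-\Big(\frac g{g+1}\Big)^N\right).$$
Let $\bar R(M)$ be the lower convex envelope of $(0,N)$, $(M_{\rm th},R_{\rm th})$ and the points $(M_g,R_g)$. We first achieve these points, and then show that $\bar R\le3R^*_{\rm dp}$.

### A. A criterion for demand privacy

Call the broadcast node $0$ and the caches nodes $1,\dots,K$. Regard each file as a vector in $\mathbb F^f$.

A *linear design* specifies, for each demand vector $d$, independent random matrices $\Gamma_1,\dots,\Gamma_N$ with $f$ columns. Each $\Gamma_n$ has row blocks $\Gamma_{n,0},\dots,\Gamma_{n,K}$, whose sizes do not depend on $d$. Let $G_1,\dots,G_N$ be uniform invertible $f\times f$ matrices, independent of each other and of everything else.

The *share* of file $n$ at node $j$ is $\Gamma_{n,j}G_nW_n$. Each node outputs a fixed linear function of its $N$ shares. A cache outputs $Mf>0$ symbols, and node $0$ outputs $Rf$ symbols.

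**Lemma 1.** The pair $(M,R)$ is achievable with demand privacy if a linear design satisfies the following for all $n$ and $k$.

- **C1:** The law of the column space of the stacked blocks $(\Gamma_{n,j})_{j\in[K]}$ does not depend on $d$.
- **C2:** The law of the column space of the stacked blocks $(\Gamma_{n,j})_{j\in\{0\}\cup\mathcal L_k}$ depends on $d$ only through $d_k$.
- **C3:** For every realization of the matrices, the outputs of the nodes in $\{0\}\cup\mathcal L_k$ determine $W_{d_k}$.

*Proof.* If $G$ is uniform and invertible, then $\Gamma G$ is uniform among the matrices with the same size and column space as $\Gamma$. By C1, the joint law of the coefficient matrices $\Gamma_{n,j}G_n$, $j\in[K]$, does not depend on $d$. The server draws them during placement. After learning $d$, it draws the matrices $\Gamma_{n,0}G_n$ from their conditional law.

Each node carries its output and its own coefficient matrices. We apply the same matrices to many blocks of $f$ symbols, so that they occupy $o(F)$ bits.

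A user knows the linear map from $\mathbf W$ to the outputs that it sees, so C3 gives (1). Its view is a fixed function of $\mathbf W$ and of the coefficient matrices at its nodes. These matrices are independent of $\mathbf W$, and by C2 their law depends only on $d_k$. This gives (2). ∎

**Example 1.** Let $L=K-1$ and $f=K$, and write $G_nW_n=(x_{n,1},\dots,x_{n,K})$. Cache $j$ stores $z_{n,j}=s_{n,j}x_{n,j}$ for every $n$, where the $s_{n,j}$ are independent uniform nonzero scalars. User $U_{j+1}$ misses only cache $j$.

Fix $2K$ distinct field elements $\lambda_j,\lambda'_j$. Put $\mu_{n,j}=\lambda'_j$ if $n=d_{j+1}$, and $\mu_{n,j}=\lambda_j$ otherwise. The share of file $n$ at node $0$ is
$$y_n=\sum_jx_{n,j},\qquad y'_n=\sum_j\mu_{n,j}x_{n,j}.$$
The server sends $\sum_ny_n$ and $\sum_ny'_n$.

In $\sum_n(y'_n-\lambda_jy_n)$, the only term from cache $j$ is $(\lambda'_j-\lambda_j)x_{d_{j+1},j}$. Hence C3 holds. The shares of file $n$ at the nodes of $U_{j+1}$ range over the hyperplane
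$$y'_n-\mu_{n,j}y_n=\sum_{i\ne j}\frac{\mu_{n,i}-\mu_{n,j}}{s_{n,i}}\,z_{n,i}.$$
For every $d$, the coefficients on the right are independent, uniform and nonzero. Hence C2 holds, and $(N/K,2/K)$ is achievable with demand privacy. For $N=K\ge3$, the schemes of [8] give rate $1$ at this memory.

### B. A scheme for $M\ge N/K$

Fix $g\in\{0,\dots,\Delta\}$, and put $r=g+1$ and $\beta=r^{K-1}$. A *$k$-line* is a coset of $\langle e_k\rangle$ in $\mathbb Z_r^K$. Given weights $c_k(\omega)\in\mathbb F$, let $h_k$ be the $\beta\times r^K$ matrix that maps a function $y:\mathbb Z_r^K\to\mathbb F$ to the sums $\sum_{\omega}c_k(\omega)y(\omega)$ over each of the $k$-lines.

The next lemma lets the caches of $U_k$ produce $h_ky$ without redundancy among them. Its proof uses a block form of the Gale duality for periodic recurrences [17].

**Lemma 2.** There are nonzero weights $c_k(\omega)$ and invertible $\beta\times\beta$ matrices $\alpha_{k,j}$ with the following property. Let $V$ be the space of solutions $(y,z_1,\dots,z_K)$ of
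$$\sum_{j\in\mathcal L_k}\alpha_{k,j}z_j=h_ky,\qquad k\in[K].\tag{4}$$
Then $\dim V=(L+g)\beta$. For every $k$, the projection to $(y,z_{\mathcal L_k})$ maps $V$ bijectively onto the solution set of the $k$-th equation.

*Proof.* Take $r$ distinct users $k_0,\dots,k_{r-1}$. Match each point $\omega$ to the $k_i$-line through it, where $i=\sum_j\omega_j \bmod r$. This is a bijection between the columns and the rows of the stack of $h_{k_0},\dots,h_{k_{r-1}}$. Each weight occurs in at most one entry, so the determinant is a nonzero polynomial in the weights. For a generic choice, all weights are nonzero and any $r$ of the $h_k$ stack to an invertible matrix.

If $L=1$, take $\alpha_{k,k}=I$. Now let $L\ge2$, and consider the space of row vectors $(b_1,\dots,b_K)$ with $\sum_kb_kh_k=0$. Any $L-1$ of the blocks $b_k$ can be prescribed freely, since $\Delta+1\ge r$ blocks remain. A generic choice of $(L-1)\beta$ such rows gives a matrix $T=[T_1\ \cdots\ T_K]$ such that $\sum_kT_kh_k=0$ and any $L-1$ blocks $T_k$ form an invertible matrix.

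Cache $j$ is read by $L$ users. Set $\alpha_{j,j}=I$, and determine the other $L-1$ matrices $\alpha_{k,j}$ from
$$\sum_{k:\,j\in\mathcal L_k}T_k\alpha_{k,j}=0.$$
If $\alpha_{k,j}v=0$ for one $k$, this equation forces the same for the other $L-1$ users, and so $v=0$. Thus every $\alpha_{k,j}$ is invertible.

The matrix $T$ provides $(L-1)\beta$ independent linear relations among the $K\beta$ scalar equations in (4). Therefore
$$\dim V\ge(K+r)\beta-(K-L+1)\beta=(L+g)\beta.$$
Given $y$ and $z_{\mathcal L_k}$, equations $k+1,k+2,\dots$ determine the remaining $z_j$ in turn. So the projection is injective. Its image lies in the solution set of equation $k$, which has dimension $(r+L-1)\beta=(L+g)\beta$. Both claims follow. ∎

**Theorem 1.** For every $g\in\{0,\dots,\Delta\}$, the pair $(M_g,R_g)$ is achievable with demand privacy.

*Proof.* Let $f=(L+g)\beta r^N$, and identify $\mathbb F^f$ with $r^N$ copies of $V$, indexed by $a\in\mathbb Z_r^N$. Write $G_nW_n=(y_n^a,z^a_{n,1},\dots,z^a_{n,K})_a$.

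*Placement phase:* For every $n$, cache $j$ stores
$$\tilde z_{n,j}=S_{n,j}\,(z^a_{n,j})_a,$$
where the $S_{n,j}$ are independent uniform invertible matrices of order $\beta r^N$. The memory is $N/(L+g)$, and C1 holds.

*Delivery phase:* The share of file $n$ at node $0$ is the function $Y_n$ on $\mathbb Z_r^N\times\mathbb Z_r^K$ defined by
$$Y_n\Big(a+\sum_{k\in[K]}\omega_ke_{d_k},\ \omega\Big)=y_n^a(\omega).\tag{5}$$
For each $i\in\mathbb Z_r\setminus\{0\}$ and each $(a,\omega)$, the server sends
$$X_i(a,\omega)=\sum_{n:\,a_n=i}Y_n(a,\omega),$$
omitting empty sums. It sends $g\,r^K(r^N-g^N)=R_gf$ symbols.

*Demand privacy:* The change of coordinates in (5) is a group automorphism. It preserves $\omega$ and maps $(0,e_k)$ to $(e_{d_k},e_k)$. Let $J_{k,d_k}$ be the matrix that computes the sums $\sum c_k(\omega)Y(a,\omega)$ over the cosets of $\langle(e_{d_k},e_k)\rangle$, listed in an order that depends only on $(k,d_k)$.

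By Lemma 2, the column space in C2 is the solution set of
$$\sum_{j\in\mathcal L_k}\Pi\,\hat\alpha_{k,j}S_{n,j}^{-1}\,\tilde z_{n,j}=J_{k,d_k}Y_n.\tag{6}$$
Here $\hat\alpha_{k,j}$ is block diagonal with blocks $\alpha_{k,j}$, and $\Pi$ is a permutation matrix that depends on $k$ and $d$. For every $d$, the $L$ matrices $\Pi\hat\alpha_{k,j}S_{n,j}^{-1}$ are independent, uniform and invertible. Hence C2 holds.

*Decodability:* Let $n=d_k$. By (6), the caches of $U_k$ determine the weighted sum of every $Y_m$ over every coset of $\langle(e_n,e_k)\rangle$. On such a coset, $a_m$ is constant for $m\ne n$, while $a_n$ takes each value once.

Sum $c_k(\omega)X_i(a,\omega)$ over the coset. A file $m\ne n$ contributes either zero or its known weighted sum. What remains is $c_k(\omega)Y_n(a,\omega)$ at the point with $a_n=i$. This gives $Y_n$ at $g$ of the $r$ points, and the known weighted sum of $Y_n$ gives the last one.

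So all of $Y_n$ is determined. By Lemma 2, it determines $W_n$ together with the accessible caches. Thus C3 holds, and Lemma 1 applies. ∎

### C. A scheme at the threshold

**Theorem 2.** The pair $(M_{\rm th},R_{\rm th})$ is achievable with demand privacy.

*Proof.* For $\mathcal A\subseteq[N]$, let
$$w(\mathcal A)=(K-1)\,\Delta^{|\mathcal A|}(K^2-K)^{N-|\mathcal A|},\qquad w_{\rm tot}=\sum_{\mathcal A}w(\mathcal A).$$
Each $w(\mathcal A)/\tau$ is an integer. We have $w(\emptyset)=(1-\rho)^Nw_{\rm tot}$. For every file $m$, the sum $\sigma=\sum_{\mathcal A\ni m}w(\mathcal A)$ equals $\rho w_{\rm tot}$.

Put $\ell=L+K/\tau$ and $f=\ell\sigma$. Then $\ell=1/(\tau\rho)\ge K$. For $n\notin\mathcal A$, writing $\mathcal A+n$ for $\mathcal A\cup\{n\}$, we have
$$\ell\,w(\mathcal A+n)=\frac{w(\mathcal A)}\tau+\frac{w(\mathcal A+n)}\tau.\tag{7}$$

*Placement and delivery:* The share of file $m$ at node $j$ consists of one vector $v_{m,j}(\mathcal A)$ for each $\mathcal A\ni m$. Its length is $w(\mathcal A)$ at a cache and $Kw(\mathcal A)/\tau$ at node $0$. Node $j$ outputs $\sum_{m\in\mathcal A}v_{m,j}(\mathcal A)$ for every nonempty $\mathcal A$. Hence
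$$M=\frac{w_{\rm tot}-w(\emptyset)}{\ell\sigma}=M_{\rm th},\qquad R=\frac K\tau M=R_{\rm th}.$$

It remains to specify the matrices $\Gamma_m$. Let $u_{m,k}(\mathcal A)$ be the concatenation of $v_{m,j}(\mathcal A)$ over $j\in\{0\}\cup\mathcal L_k$. It has length $\ell w(\mathcal A)$. On the shares of file $m$, user $U_k$ imposes the equations
$$\Psi_{k,d_k,\mathcal A}\,u_{m,k}(\mathcal A+d_k)=\Phi_{k,d_k,\mathcal A}\,u_{m,k}(\mathcal A)\qquad(m\in\mathcal A,\ d_k\notin\mathcal A).\tag{8}$$
The matrices $\Psi_{k,n,\mathcal A}$ (square) and $\Phi_{k,n,\mathcal A}$ are fixed in advance and do not depend on $m$. We claim that a generic choice makes every $\Psi$ invertible and gives the following, for all $m$ and $d$.

(a) The system (8), restricted to the columns of node $0$, has full row rank.

(b) For every $k'$, the equations of the users $k\ne k'$, restricted to the columns of the caches outside $\mathcal L_{k'}$, have full row rank.

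For fixed $m$ and $d$, the nonzero entries of the system are distinct indeterminates. So it suffices to match the rows to distinct permitted columns in which they have an entry.

Using (7), charge $w(\mathcal A)/\tau$ rows of each equation (8) to the set $\mathcal A$, and the other rows to $\mathcal A+d_k$. Each user then charges at most $w(\mathcal B)/\tau$ rows to any set $\mathcal B\ni m$. The rows charged to $\mathcal B$ by $U_k$ have entries in all columns of $u_{m,k}(\mathcal B)$. Since $v_{m,0}(\mathcal B)$ has $Kw(\mathcal B)/\tau$ coordinates, (a) follows.

For (b), take $k'=1$ by symmetry. List the $\Delta w(\mathcal B)$ coordinates of $v_{m,L+1}(\mathcal B),\dots,v_{m,K}(\mathcal B)$ in order. Cut the list into $K-1$ runs of length $w(\mathcal B)/\tau$, and give run $s$ to $U_{s+1}$. If run $s$ meets cache $L+i$, where $1\le i\le\Delta$, then
$$i-1<s/\tau\le s,\qquad s-1<i\tau=i+\frac{i(L-1)}\Delta\le i+L-1.$$
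Thus $s+1\le L+i\le s+L$, so $U_{s+1}$ reads that cache. This proves (b).

Now consider the solution space of (8) for file $m$. By (a), its projection to the caches is the whole space of cache shares, of dimension $K\sigma\le f$. By (b), its projection to the nodes $\{0\}\cup\mathcal L_k$ is exactly the solution set of the equations of $U_k$ alone. That set depends on $d$ only through $d_k$ and has dimension at most $f$. For $m=d_k$, user $U_k$ imposes no equation, and the dimension is exactly $f$.

Choose generically $f$ solutions whose projections span each of these $K+1$ spaces. Take them as the columns of $\Gamma_m$.

*Demand privacy:* The column spaces in C1 and C2 are the projections just described. Both conditions hold.

*Decodability:* Let $n=d_k$. User $U_k$ sees $\sum_{m\in\mathcal B}u_{m,k}(\mathcal B)$ for every nonempty $\mathcal B$. The set $\{n\}$ gives $u_{n,k}(\{n\})$. For nonempty $\mathcal A\not\ni n$, equation (8) gives
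$$u_{n,k}(\mathcal A+n)=\sum_{m\in\mathcal A+n}u_{m,k}(\mathcal A+n)-\Psi_{k,n,\mathcal A}^{-1}\Phi_{k,n,\mathcal A}\sum_{m\in\mathcal A}u_{m,k}(\mathcal A).$$
The user therefore obtains $f$ independent linear forms in $W_n$. Thus C3 holds, and Lemma 1 applies. ∎

### D. Lower bounds

Entropies are measured in units of $F$ bits and are conditioned on a fixed demand vector. We use Han's inequality in the following form: for any random variable $Y$, the average of $H(Y,W_{\mathcal P})$ over the $p$-subsets $\mathcal P\subseteq[N]$ is concave in $p$.

**Theorem 3.** Every demand-private scheme with memory $M$ and rate $R$ satisfies
$$\frac RN+\frac M{M_{\rm th}}\ge1.$$

*Proof.* By (2), applied to two users, the law of $(X,\mathbf W)$ does not depend on $d$. Put $\xi=H(X)\le R$ and $\theta=1-\xi/N$. We may assume $\theta>0$.

When $d_k=n$, the entropy $H(X,Z_{\mathcal L_k},W_{\mathcal P})$ does not depend on the other demands. Let $A_p$ be its average over all $k$, all $p$-subsets $\mathcal P$ and all $n\in\mathcal P$. Decodability and the independence of the files give
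$$A_1\le\xi+LM,\qquad A_N\ge N=\xi+\theta N.\tag{9}$$

Fix $0\le p<N$, and let $p'=\min\{N,p+K\}$. Choose uniformly two disjoint sets $\mathcal P,\mathcal Q\subseteq[N]$ of sizes $p$ and $p'-p$. Choose $d$ uniformly among the vectors whose set of entries is $\mathcal Q$, and independently choose $j$ uniformly in $[K]$. For $0\le m\le K$, let $E(m)$ be the average of
$$H(X,W_{\mathcal P},Z_j,\dots,Z_{j+m-1}).$$
Submodularity, applied to two windows of length $m$ that start at $j$ and $j+1$, shows that $E$ is concave.

User $U_j$ decodes a file outside $\mathcal P$, so $E(L)=A_{p+1}$. All the users together decode $W_{\mathcal Q}$, so $E(K)\ge A_{p'}$. Han's inequality gives $E(0)\ge\xi+\theta p$. By concavity,
$$A_{p+1}\ge\frac LKA_{p'}+\frac\Delta K(\xi+\theta p).\tag{10}$$

We prove by downward induction on $p$ that
$$A_{p+1}\ge\xi+\theta\psi(p),\qquad\text{where}\quad\psi(p)=p+L\tau\big(1-(1-\rho)^{N-p}\big).$$
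If $p+K\ge N$, this follows from (9) and (10), because (3) gives
$$\frac LKN+\frac\Delta Kp=p+\frac LK(N-p)\ge p+L\tau\rho(N-p)\ge\psi(p).$$
If $p+K<N$, it follows from (10) and the induction hypothesis, because
$$\frac LK\psi(p+K-1)+\frac\Delta Kp=p+L\tau\Big(1-\frac LK(1-\rho)^{N-p-K+1}\Big)\ge\psi(p).$$
The last step uses $(1-\rho)^{K-1}\ge1-\Delta\tau\rho\ge L/K$.

Taking $p=0$ and using (9), we get $LM\ge\theta LM_{\rm th}$. Since $\theta\ge1-R/N$, the theorem follows. ∎

The next bound does not use privacy. It adapts the argument of Yu, Maddah-Ali and Avestimehr [16]. Define the affine functions
$$\epsilon_i(M)=1-\frac{\min\{L+i-1,K\}\,M}N,\qquad\Lambda_s(M)=s\,\epsilon_s(M)+2\sum_{i=1}^s\epsilon_i(M).$$

**Lemma 3.** If $1\le s\le\min\{K,\lceil N/3\rceil\}$, then $3R^*(M)\ge\Lambda_s(M)$.

*Proof.* For $N=1$ this is the cut-set bound $R\ge1-LM$. Let $N\ge2$, so that $s<N$.

Let $C_i$ be the contents of the caches read by $U_1,\dots,U_i$. Let $\phi_i(p)$ be the average of $H(W_{\mathcal P}\mid C_i)$ over the $p$-subsets. It is concave in $p$ and nonincreasing in $i$, and $\phi_i(N)\ge N\epsilon_i$. Put $\delta_i=\phi_i(i)-\phi_i(i-1)$ and $\Sigma_i=\delta_1+\dots+\delta_i$, with $\Sigma_0=0$.

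Decodability gives
$$H(X\mid C_i,W_{d_1},\dots,W_{d_{i-1}})=H(W_{d_i}\mid C_i,W_{d_1},\dots,W_{d_{i-1}})+H(X\mid C_i,W_{d_1},\dots,W_{d_i}).$$
Replacing $C_i$ by $C_{i+1}$ cannot increase the last term. Iterating, and averaging over distinct $d_1,\dots,d_s$, we obtain $R\ge\Sigma_s$.

Since $\phi_{i+1}(i)\le\phi_i(i-1)+\delta_i$, induction gives $\phi_i(i-1)\le\Sigma_{i-1}$. Concavity then gives $N\epsilon_i\le\Sigma_{i-1}+(N-i+1)\delta_i$. Equivalently,
$$\frac{\Sigma_i}{N-i}\ge\frac{\Sigma_{i-1}}{N-i+1}+\frac{N\epsilon_i}{(N-i)(N-i+1)}.$$
Summing over $i$ yields
$$R\ge\sum_{i=1}^s\gamma_i\epsilon_i,\qquad\gamma_i=\frac{N(N-s)}{(N-i)(N-i+1)}.$$
The $\gamma_i$ sum to $s$, and each is at least $\frac{N-s}{N-1}\ge\frac23$. As $\epsilon_i\ge\epsilon_s$, we conclude that $R\ge\frac23\sum_i\epsilon_i+\frac s3\epsilon_s$. ∎

### E. The optimal trade-off

**Theorem 4.** For all $1\le L<K$, $N\ge1$ and $0\le M\le N/L$,
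$$\tfrac13\bar R(M)\le R^*_{\rm dp}(M)\le\bar R(M),$$
and
$$\max\Big\{R^*(M),\ N\Big(1-\frac M{M_{\rm th}}\Big)\Big\}\le R^*_{\rm dp}(M)\le3R^*(M)+N\Big(1-\frac M{M_{\rm th}}\Big)^+.$$
If $N\le3K$, then $R^*_{\rm dp}(M)\le3R^*(M)$ for every $M$.

*Proof.* Theorems 1 and 2 give $R^*_{\rm dp}\le\bar R$. Theorem 3 and the trivial bound $R^*\le R^*_{\rm dp}$ give the lower bound by the maximum. It remains to bound $\bar R$ from above.

Let $s_0=\lceil N/3\rceil$. Suppose that some $\Lambda_s$ with $s\le\min\{K,s_0\}$ lies on or above two of the points that define $\bar R$. Then Lemma 3 gives $\bar R\le\Lambda_s\le3R^*$ between those points. For $1\le s\le g+1$, direct calculation gives
$$(L+g)\Lambda_s(M_g)=3sg-2s(s-1).\tag{11}$$

We first show that $\Lambda_s(M_g)\ge R_g$ in two cases.

(i) Let $s\in\{g,g+1\}$. Then (11) is at least $g(g+1)\ge(L+g)R_g$.

(ii) Let $s=s_0\le g+1$, and put $\pi=g/(g+1)$. Since $N\le3s$,
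$$(L+g)R_g\le u(g):=g\sum_{i=0}^{3s-1}\pi^i\le g(g+1).$$
The difference $3sg-u(g)=\sum_{i=1}^{3s-1}(\pi+\dots+\pi^i)$ is nondecreasing in $g$. At $g=s-1$ it is at least $3s(s-1)-s(s-1)=2s(s-1)$. Hence $u(g)$ is at most (11).

*The range $M\ge N/K$.* On each interval $[M_g,M_{g-1}]$, take $s=\min\{g,s_0\}$. Case (i) or (ii) applies at both ends. So $\bar R\le3R^*$.

*The range $M\le N/K=M_\Delta$.* Take $s=\min\{K,s_0\}$. If $s\le\Delta$, then (ii) gives $\Lambda_s(M_\Delta)\ge R_\Delta$. Otherwise $\Lambda_s(M_\Delta)=\Lambda_{\Delta+1}(M_\Delta)\ge R_\Delta$ by (i), because $\epsilon_i(M_\Delta)=0$ for $i>\Delta$.

If $N\le3K$, then $\Lambda_s(0)=3s_0\ge N$. So $\bar R\le3R^*$ on this range too.

Now let $N>3K$, so that $s=K$. By (3) and the concavity of $i\mapsto1-(1-\rho)^i$,
$$N-KM_{\rm th}=\sum_{i=1}^N\big(1-(1-\rho)^i\big)\ge\frac N2\big(1-(1-\rho)^N\big).$$
Therefore $M_{\rm th}<N/K$, and
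$$\Lambda_K(M_{\rm th})\ge3K\Big(1-\frac{KM_{\rm th}}N\Big)\ge\frac32R_{\rm th}.$$
This gives $\bar R\le3R^*$ on $[M_{\rm th},N/K]$. It also gives $R_{\rm th}\le2R^*(M_{\rm th})$. Hence, for $M\le M_{\rm th}$,
$$\bar R(M)\le N\Big(1-\frac M{M_{\rm th}}\Big)+R_{\rm th}\le N\Big(1-\frac M{M_{\rm th}}\Big)+2R^*(M)\le3R^*_{\rm dp}(M).$$
All the claims follow. ∎

**Corollary 1.** For $M\le M_{\rm th}$,
$$0\le R^*_{\rm dp}(M)-N(1-M/M_{\rm th})\le K.$$
For fixed $K,L,M$, we have $R^*_{\rm dp}(M)/N\to(1-M/\tau)^+$ as $N\to\infty$. The rate stays bounded if and only if $M\ge\frac{K-1}{K-L}$.

*Proof.* Apply Theorems 2 and 3, noting that $R_{\rm th}\le K$ and that $M_{\rm th}$ increases to $\tau$. ∎

**Remark 1.** The private-set size of [8], without the ceiling, is thus the exact memory threshold for large libraries. Privacy can multiply the rate by an unbounded factor below it, since $R^*\le K$.

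**Remark 2.** The privacy condition of [7] omits the conditioning on $\mathbf W$. Our schemes satisfy this weaker condition. They remain optimal within a factor of 3 under it when $M\ge M_{\rm th}$ or $N\le3K$. Theorems 3 and 5 use the conditioning in (2).

The gap is much smaller when each user reads most of the caches.

**Theorem 5.** If $2\le N\le L$ and $0\le M\le N/K$, then
$$R^*_{\rm dp}(M)\ge\frac N{N+R_\Delta}\,(N-KM+R_\Delta)\ge\frac K{K+\Delta}\,\bar R(M).$$

*Proof.* Keep the notation of the proof of Theorem 3, again with $\theta>0$. Let $1\le p<N$. Any $L-1$ consecutive caches are read by two users. So $H(X,W_{\mathcal P},Z_j,\dots,Z_{j+L-2})$ does not depend on $d$. Let $B_p$ be its average over $j$ and the $p$-subsets $\mathcal P$. Then $B_p=E(L-1)$, and the concavity of $E$ gives
$$N-B_p\le\frac{L-1}L(N-A_{p+1})+\frac{\theta(N-p)}L.\tag{12}$$

Next let $U_j,\dots,U_{j+\Delta}$ all demand a file $n\in\mathcal P$. Let the other $L-1\ge N-p$ users demand all the files outside $\mathcal P$. Start from $(X,W_{\mathcal P},Z_j,\dots,Z_{j+L-2})$, and add the remaining $\Delta+1$ caches in order. The final entropy is at least $N$.

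Each step adds at most the entropy of the new cache given $X$, $W_{\mathcal P}$ and the preceding $L-1$ caches. The average of this quantity over $j,\mathcal P,n$ is $A_p-B_p$. Thus $N-B_p\le(\Delta+1)(A_p-B_p)$, that is,
$$N-A_p\le\frac\Delta{\Delta+1}(N-B_p).\tag{13}$$

Put $\kappa=\frac{\Delta(L-1)}{(\Delta+1)L}$, so that $1-\kappa=\frac K{(\Delta+1)L}$. Iterating (12) and (13), and using (9), we obtain
$$\theta N-LM\le N-A_1\le\frac{\theta\Delta}{(\Delta+1)L}\sum_{p=1}^{N-1}\kappa^{p-1}(N-p)=\frac{\theta\Delta}K\Big(N-\frac{1-\kappa^N}{1-\kappa}\Big).$$
Since $\kappa\le\frac\Delta{\Delta+1}$, the right side is at most $\frac\theta K(\Delta N-LR_\Delta)$. Hence $\theta\le KM/(N+R_\Delta)$. As $R\ge N(1-\theta)$, the first inequality follows.

The second follows from $\bar R(M)\le N-KM+R_\Delta$ and $R_\Delta\le\Delta N/K$. ∎

**Remark 3.** For $L=K-1$ and $2\le N<K$, Theorems 1 and 5 give
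$$\frac{2-2^{1-N}}{K+1}\le R^*_{\rm dp}(N/K)\le\frac{2-2^{1-N}}K.$$
Without privacy, one sum of the $K$ missing subfiles suffices, and $R^*(N/K)=1/K$. As $K\to\infty$, privacy therefore multiplies the rate by exactly $2-2^{1-N}$, the download cost of two-server PIR [10]. In particular, the constant in $R^*_{\rm dp}\le3R^*$ cannot be reduced below 2.

## IV. Conclusion

We determined the optimal rate of demand-private cyclic multi-access coded caching within a factor of 3, for all parameters and non-colluding users. Above the threshold $M_{\rm th}$, secret coding of the cached content replaces stored keys at a constant-factor cost in rate. Below it, every scheme needs rate at least $N(1-M/M_{\rm th})$.

The worst ratio of private to non-private rate above the threshold lies between 2 and 3, and its exact value remains open. Our general schemes use large fields and exponential subpacketization. It is also open whether comparable rates are possible with short files.

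## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] J. Hachem, N. Karamchandani and S. N. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[3] K. Wan, H. Wei, M. Cheng and G. Caire, "The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching," arXiv:2611.21006, 2026.

[4] K. Wan and G. Caire, "On coded caching with private demands," *IEEE Trans. Inf. Theory*, vol. 67, no. 1, 2021.

[5] C. Gurjarpadhye, J. Ravi, S. Kamath, B. K. Dey and N. Karamchandani, "Fundamental limits of demand-private coded caching," *IEEE Trans. Inf. Theory*, vol. 68, no. 6, 2022.

[6] Q. Yan and D. Tuninetti, "Fundamental limits of caching for demand privacy against colluding users," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021.

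[7] D. Liang, K. Wan, M. Cheng and G. Caire, "Multiaccess coded caching with private demands," arXiv:2105.06282, 2021.

[8] K. K. K. Namboodiri and B. S. Rajan, "Multi-access coded caching with demand privacy," arXiv:2107.00226, 2021.

[9] H. Fang, Q. Lu, N. Liu and W. Kang, "Secure multi-access coded caching: A lifting approach," arXiv:2610.05136, 2026.

[10] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[11] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[12] K. Banawan and S. Ulukus, "Multi-message private information retrieval: Capacity results and near-optimal schemes," *IEEE Trans. Inf. Theory*, vol. 64, no. 10, 2018.

[13] X. Yao, N. Liu and W. Kang, "The capacity of private information retrieval under arbitrary collusion patterns for replicated databases," *IEEE Trans. Inf. Theory*, vol. 67, no. 10, 2021.

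[14] M. Ye and A. Barg, "Explicit constructions of high-rate MDS array codes with optimal repair bandwidth," *IEEE Trans. Inf. Theory*, vol. 63, no. 4, 2017.

[15] C. Tian, H. Sun and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.

[16] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[17] S. Morier-Genoud, V. Ovsienko, R. E. Schwartz and S. Tabachnikov, "Linear difference equations, frieze patterns, and the combinatorial Gale transform," *Forum Math. Sigma*, vol. 2, 2014.
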